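# The Memory of a Time-Invariant Recursive Sampler for Sparse Streams: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream with entries in $[-1,1]$ has at most $k$ nonzeros in every $n$ consecutive samples. It drives a linear time-invariant recursion with $m$ states and impulse response of norm at most one. From a single reading with noise $w$, the last $N\ge n$ samples must be recovered with error at most $\varepsilon+K\|w\|_2$. For $\varepsilon\le1/4$ and $120\le K\le N^{O(1)}$, we prove that the least possible $m$ is
$$\min\Big\{N,\ \frac{kN}{n}+k\sqrt{\frac Nn\log\frac1\varepsilon}\Big\}$$
up to factors polylogarithmic in $N$. The lower bound allows arbitrary decoders, and the upper bound has a polynomial-time decoder. For $N=n$, fixed $k$ and $K\ge120$, and $C_k\log^3n\le\log(1/\varepsilon)\le n$, the order is exactly $\sqrt{\log n\,\log(1/\varepsilon)}$.

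## FIELD

[0001] This paper concerns compressed sensing of an unending stream. It determines how many numbers a fixed linear recursion must keep so that the recent past can be read from its current state.

## BACKGROUND

[0002] Freris, Öçal and Vetterli [FOV] maintain compressed measurements of a sliding window by a rank-one update. The update adds the entering sample and subtracts the departing one. To know the departing sample, the sampler must retain the window it is compressing. A self-contained recursion would use only its own state and the entering sample.

[0003] With a clock this is easy. One sketches each block of $n$ samples separately and erases old sketches. A time-invariant recursion, such as a passive filter bank or a linear recurrent network, has no such reset. Expired samples fade, and they interfere with recent ones while they do.

[0004] This problem is known as short-term memory. Jaeger [J] bounded the memory of linear readouts by the number of states. Ganguli and Sompolinsky [GS] predicted by statistical mechanics that sparse inputs can be recalled for longer. The closest rigorous results are those of Charles, Yap and Rozell [CYR] and Charles, Yin and Rozell [CYiR]. They use the restricted isometry property (RIP) and, for unending inputs, count the damped older samples as error. Damping at rate $1/N$ and decoding $N\log(N/\varepsilon)$ samples gives, in this way, about $(kN/n)\log(1/\varepsilon)$ states at bounded noise gain.

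[0005] Work on approximate delay lines [VKE] and on the state dimension of linear filters [AY, ZGL, S] concerns prescribed linear functionals of the past. We know of no earlier lower bound in terms of $\varepsilon$ for sparse streams with nonlinear decoding.

## SUMMARY OF THE RESULTS

[0006] Throughout, $1\le k\le n\le N$, $N\ge2$ and $0<\varepsilon\le1/4$. Put $\nu=N/n$ and $E=\log(1/\varepsilon)$. Unless stated otherwise, $C$ and $c$ are positive absolute constants.

[0007] A *sampler* with $m$ states is a real system
$$s_t=Fs_{t-1}+bx_t\in\mathbb R^m,\qquad s_{-1}=0,\qquad y_t=Hs_t+w,$$
normalized so that $a_j:=HF^jb$ satisfies $\|a_j\|_2\le1$ for all $j\ge0$. Index the past by lag, $z_j=x_{t-j}$. Then $y_t=Az+w$, where $Az=\sum_jz_ja_j$.

A finitely supported $z$ is *admissible* if $\|z\|_\infty\le1$ and any $n$ consecutive lags contain at most $k$ nonzeros. The sampler has *recall* $(\varepsilon,K)$ if some map $\mathcal D$ satisfies
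$$\|\mathcal D(Az+w)-z_{[0,N)}\|_2\le\varepsilon+K\|w\|_2$$
for all admissible $z$ and all $w$. Let $M$ be the least $m$ for which such a sampler exists.

[0008] **Theorem 1 (construction).** *There is a sampler with recall $(\varepsilon,120)$ and*
$$m\le Ck\log^3N\,\big(\nu\log N+\sqrt{\nu E}\big).$$
*Its state update takes $O(m)$ arithmetic operations and its decoder takes $N^{O(1)}$. Sparsity is needed only on the most recent $CN^3$ lags.*

[0009] **Theorem 2 (converse).** *Let $K\ge2$ and $\Lambda=\log(KN)$. Every sampler with recall $(\varepsilon,K)$ has $m\ge\max\{k,k\nu/2\}$. If moreover $N/m\ge C\Lambda^4$, then*
$$E\le C\,\frac{m}{k\nu}\,\Lambda\Big(1+\frac mk\cdot\frac{\log K}{\log^2(N/m)}\Big).\tag{1}$$

[0010] **Corollary 3 (square-root law).** *For $K\ge120$,*
$$c\min\Big\{\frac N{\Lambda^4},\ k\nu+\frac{k\sqrt{\nu E}}{\Lambda}\Big\}\le M\le\min\Big\{N,\ Ck\big(\nu+\sqrt{\nu E}\big)\log^4N\Big\}.$$

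So for $N=n$ and polynomially bounded $K$, the best error floor is $\exp(-(m/k)^2)$, up to logarithmic factors in the exponent. This holds for $m$ between $k\,\mathrm{polylog}\,n$ and $n/\mathrm{polylog}\,n$.

[0011] **Theorem 4 (high accuracy).** *Fix $K\ge120$ and $\gamma>0$, and let $N=n$ be sufficiently large. If $E\ge Ck^2\log^2(2k)\log^3n$ and $k\sqrt{E\log n}\le n^{1-\gamma}$, then*
$$c_{K,\gamma}\,k\sqrt{E\log n}\le M\le Ck\log(2k)\sqrt{E\log n}.$$

[0012] **Corollary 5 (random streams).** *Let the samples be independent, lie in $[-1,1]$, and be nonzero with probability $p\le1/6$, where $pN\ge C\log N$. There is a sampler with*
$$m\le C\big(pN+\sqrt{pNE}\big)\log^4N$$
*such that, at each fixed time, with probability at least $1-N^{-10}$, the last $N$ samples are recovered with error at most $\varepsilon+120\|w\|_2$.*

This covers the random sparse streams used in the experiments of [FOV]. An error floor of $e^{-pN}$ costs only $O(pN\log^4N)$ states.

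[0013] The exponent is a product of two quantities. Suppose $N=n$ and ignore logarithms. With $m$ states, a burst of $k$ samples can be held for one window and then damped by $e^{-m/k}$ per window. A second set of $m$ states can identify the expired samples of the next $m/k$ windows, so that they can be subtracted. The converse shows that neither quantity can be improved.

## DETAILED DESCRIPTION

### Known tools

[0014] We use the following consequence of Haviv and Regev [HR]. For $s\ge1$ and $W\ge2$ there is a list of
$$q\le Cs\log^2(2s)\log W\tag{2}$$
frequencies $\theta\in(2\pi/W)\mathbb Z$ with the following property. As $j$ ranges over any $W$ consecutive integers, the unit vectors $q^{-1/2}(\cos j\theta,\sin j\theta)_\theta$ form a matrix with RIP constant at most $1/20$ at order $\min\{s,W\}$. We call them *Fourier columns of order $s$ and period $W$*.

[0015] The decoder uses iterative hard thresholding [BD], in the block form of [BCDH].

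**Lemma 6.** *Divide the columns of $\Phi$ into blocks. Suppose $|\|\Phi\xi\|_2^2-\|\xi\|_2^2|\le\|\xi\|_2^2/4$ whenever $\xi$ has at most $3s$ nonzeros per block. Let $\xi$ have at most $s$ nonzeros per block, and let $y=\Phi\xi+e$. Start at $\xi^0=0$, and obtain $\xi^{i+1}$ by keeping the $s$ largest entries in each block of $g=\xi^i+\Phi^T(y-\Phi\xi^i)$. Then*
$$\|\xi^i-\xi\|_2\le2^{-i}\|\xi\|_2+5\|e\|_2.$$

*Proof.* Let $\Omega$ be the union of the supports of $\xi,\xi^i,\xi^{i+1}$. The vector $\xi^{i+1}$ is at least as close to $g_\Omega$ as $\xi$ is. Hence
$$\|\xi^{i+1}-\xi\|_2\le2\|g_\Omega-\xi\|_2\le\tfrac12\|\xi^i-\xi\|_2+\sqrt5\|e\|_2.\qquad∎$$

### Recursive sampling

[0016] Fix integers $\beta\ge4+\log N$ and $T\ge6N$, and put $\sigma=\beta/(4N)$. The sampler has a coarse bank and a fine bank.

The *coarse bank* has columns $a_j''=e^{-\sigma j}\psi_j$. Here the $\psi_j$ are Fourier columns of order $3k\lceil T/n\rceil$ and period $T$. If there are $q_2$ frequencies, the bank uses $2q_2$ real states.

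[0017] For the *fine bank*, put $\chi_j=e^{-j/N}$ and define
$$\mu_j=\Pr\{\mathrm{Bin}(6\beta,\chi_j)\ge\beta\},\qquad\alpha_j=\arccos(\chi_j/2)\in[\pi/3,\pi/2).$$
Let $r=\lceil4\pi e^6\nu\rceil$ and $d=\lceil\log_4(1000N)\rceil$. The $d$-th power of the normalized Fejér kernel is
$$\kappa(x)=\Big(\frac{\sin(rx/2)}{r\sin(x/2)}\Big)^{2d}=\sum_{|l|<rd}c_le^{ilx},\qquad c_l=c_{-l}\ge0.$$
Put $v_j=(\sqrt{2c_l}\cos l\alpha_j)_{|l|<rd}$. Let $\phi_j$ be Fourier columns of order $6k$ and period $2n$, with $q_1$ frequencies. The fine columns are
$$a_j'=\mu_j\,v_j\otimes\phi_j.$$

The entries of $\mu_jv_j$ are polynomials in $\chi_j$ of degree at most $6\beta+rd$, without constant term. So the fine bank is realized by the poles $e^{\pm i\theta-l/N}$, $1\le l\le6\beta+rd$, using $2q_1(6\beta+rd)$ real states. In both banks $F$ is block diagonal with $2\times2$ blocks.

[0018] **Lemma 7.**

*(a) $\mu_j\ge1/2$ for $j<N$, and $\mu_j\le e^{-2\sigma j}$ for $j\ge6N$. Also $\|a_j'\|_2\le\sqrt2\,\mu_j$.*

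*(b) Cut $[0,6N)$ into consecutive blocks of length $n$, the last possibly shorter. The matrix with columns $v_j\otimes\phi_j$, $j<6N$, satisfies the hypothesis of Lemma 6 with $s=k$.*

*Proof.* For $j<N$ the binomial mean is at least $2.2\beta$. Chebyshev's inequality gives $1-\mu_j\le1.53/\beta\le1/2$. For every $j$,
$$\mu_j\le\binom{6\beta}{\beta}\chi_j^\beta\le e^{-\beta(j/N-3)},$$
which is at most $e^{-2\sigma j}$ when $j\ge6N$.

Next, set
$$V_{ij}:=\langle v_i,v_j\rangle=\kappa(\alpha_i-\alpha_j)+\kappa(\alpha_i+\alpha_j).$$
We have $\kappa(x)\le4^{-d}\le1/(1000N)$ whenever $2\pi/r\le|x|\le\pi$. This always applies to $\alpha_i+\alpha_j$, so $1\le V_{jj}\le1.001$. This completes (a).

If $i,j<6N$ lie in distinct nonadjacent blocks, then
$$|\alpha_i-\alpha_j|\ge|\chi_i-\chi_j|/2\ge e^{-6}n/(2N)\ge2\pi/r.$$
So the entries of the Gram matrix between such blocks form a matrix of norm at most $6N\cdot2/(1000N)=0.012$.

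Now take at most $6k$ lags from two adjacent blocks, and let $U$ be the Gram matrix of their $\phi_j$. The full Gram matrix on these lags is the entrywise product $U\circ V$, and
$$U\circ V-I=(U-I)\circ V+\mathrm{diag}(V_{jj}-1).$$
Since $V$ is positive semidefinite, Schur's inequality bounds the norm by $1.001/20+0.001<0.052$. Each block interacts in this way with at most three blocks. The total distortion is therefore at most $3(0.052)+0.012<1/4$. ∎

### Recursive estimation: proof of Theorem 1

[0019] If $E>N^2$, a shift register with $N$ states proves the theorem. Assume $E\le N^2$.

We first work with the unnormalized columns $(a_j',a_j'')$, whose norms are at most $\sqrt3$. Put
$$\eta=\sum_{j\ge T}e^{-\sigma j}\le2Ne^{-\sigma T}.$$

[0020] *Coarse step.* The coarse reading measures $\xi=(e^{-\sigma j}z_j)_{j<T}$, which has at most $k\lceil T/n\rceil$ nonzeros. Its total noise is at most $\|w\|_2+\eta$. Lemma 6, with one block and $O(\log T+\sigma T)$ iterations, gives $\tilde\xi$ with
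$$\|\tilde\xi-\xi\|_2\le5\|w\|_2+6\eta.$$
Set $\tilde z_j=e^{\sigma j}\tilde\xi_j$.

[0021] *Fine step.* The estimate $\tilde z_j$ amplifies noise by $e^{\sigma j}$, but the fine columns decay twice as fast. Subtract $\sum_{6N\le j<T}\tilde z_ja_j'$ from the fine reading. By Lemma 7(a) and Cauchy–Schwarz,
$$\Big\|\sum_{6N\le j<T}(z_j-\tilde z_j)a_j'\Big\|_2\le\Big(2\sum_{j\ge6N}e^{-2\sigma j}\Big)^{1/2}\|\tilde\xi-\xi\|_2\le\|\tilde\xi-\xi\|_2,$$
because $4Ne^{-3\beta}\le1$. Lags $j\ge T$ contribute at most $2\eta$.

What remains measures $(\mu_jz_j)_{j<6N}$ through the matrix of Lemma 7(b), with noise at most $6\|w\|_2+8\eta$. Lemma 6 recovers this vector with error at most $30\|w\|_2+41\eta$. Dividing by $\mu_j\ge1/2$ recovers $z_{[0,N)}$ with error at most
$$60\|w\|_2+82\eta.$$
Halving $H$ normalizes the sampler and changes $60$ to $120$.

[0022] *State count.* Choose
$$\beta=4+\lceil\nu\log N+\sqrt{\nu E}\,\rceil,\qquad T=\max\Big\{6N,\Big\lceil\frac{4N}\beta\log\frac{164N}\varepsilon\Big\rceil\Big\}.$$
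Then $82\eta\le\varepsilon$, $T\le CN^3$ and $T/n\le C(\nu+\sqrt{\nu E})$. By (2),
$$m=2q_1(6\beta+rd)+2q_2\le Ck\log^3N\,(\nu\log N+\sqrt{\nu E}).$$
All matrix sizes and iteration counts are polynomial in $N$. Sparsity was used only on lags below $T$. ∎

### A smaller coarse bank: the upper bound in Theorem 4

[0023] Let $N=n$, and choose
$$\beta=\Big\lceil\frac{\sqrt{E/\log n}}{\log(2k)}\Big\rceil,\qquad T=\Big\lceil\frac{8n}\beta\log\frac{52n}\varepsilon\Big\rceil,\qquad\eta_0=e^{-\sigma T/2}\le\frac{\varepsilon}{52n}.$$
The hypotheses give $6n\le T\le n^3$ and
$$\sigma n\ge32k(2+\log T).\tag{3}$$

Keep the fine bank. For the coarse readouts use an $\ell_2$-orthonormal basis of the space
$$\mathcal U=\{j\mapsto P(j)e^{-\sigma j}:\deg P<2k\lceil T/n\rceil\}.$$
This space is shift invariant, so it is realized with $2k\lceil T/n\rceil$ states. Its columns have norm at most one. By (2), both banks have $O(k\log(2k)\sqrt{E\log n})$ states.

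[0024] Choose an admissible $\tilde z$ whose coarse residual is within $\eta_0$ of the infimum. Then $e=z-\tilde z$ satisfies
$$|\langle f,e\rangle|\le(2\|w\|_2+\eta_0)\|f\|_2\qquad(f\in\mathcal U).$$
Let $J=\operatorname{supp}(e)\cap[0,T)$. For $t\in J$, use
$$f_t(j)=e^{-\sigma(j-t)}\prod_{t'\in J\setminus\{t\}}\frac{j-t'}{t-t'}\in\mathcal U.$$

Write $x=|j-t|$. For each $i\ge0$, at most $4k$ nodes satisfy $in<|t-t'|\le(i+1)n$. Their factors are bounded in modulus by $ne^{x/n}$ if $i=0$, and by $e^{x/(in)}$ otherwise. By (3), the product is at most
$$n^{4k}e^{4k(2+\log T)x/n}\le e^{\sigma(n+x)/8}.$$
Hence $|f_t(j)|\le e^{\sigma(n+9t-7j)/8}$.

Since $\langle f_t,e\rangle=e_t+\sum_{j\ge T}f_t(j)e_j$ and $\|e\|_\infty\le2$, summing geometric series gives
$$|e_t|\le8n\,e^{\sigma(n+9t)/8}(\|w\|_2+\eta_0).$$
Consequently
$$\Big\|\sum_{6n\le t<T}e_ta_t'\Big\|_2\le34n^2e^{-5\sigma n}(\|w\|_2+\eta_0)\le\|w\|_2+\eta_0.$$
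The fine step now has noise at most $2\|w\|_2+5n\eta_0$, and its final error is at most $20\|w\|_2+52n\eta_0$. Halving $H$ completes the proof. ∎

### The converse: sparse old inputs control the remote past

[0025] We first need a lower-tail form of the theorem of Marcus, Spielman and Srivastava [MSS]. The method is theirs, and we include the short adaptation.

**Lemma 8.** *Let $v_i$ be finitely many independent, finitely supported random vectors with $\sum_i\mathbb Ev_iv_i^T=I$ and $\mathbb E\|v_i\|_2^2\le1/8$. Some outcome satisfies $\sum_iv_iv_i^T\succeq I/4$.*

*Proof.* Put $A_i=\mathbb Ev_iv_i^T$ and $P_0(y)=\det\sum_iy_iA_i$. Call $y$ *above the roots* of $P$ if $P(z)>0$ for all $z\ge y$. We use these facts from [MSS, §§3–5]:

- The expected characteristic polynomial of $\sum_iv_iv_i^T$ at $x$ equals $\pm[\prod_i(1+\partial_i)P_0](-x\mathbf1)$, and it is real-rooted.
- The outcomes form an interlacing family. So the smallest eigenvalue of some outcome is at least the smallest root of the expected polynomial.
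- $P_0$ is real stable, and $1\pm\partial_j$ preserve real stability.
- Above the roots of a real stable $P$, each $\Phi_i^P=\partial_iP/P$ is nonnegative, and is nonincreasing and convex in each coordinate.

Suppose $y$ is above the roots of $P$ and $\Phi_i^P(y)\le1/2$ for all $i$. Put $y'=y-e_j/2$ and $Q=(1+\partial_j)P$.

For $z\ge y$, the roots $-r_a$ of $t\mapsto P(z+te_j)$ are negative and satisfy $\sum_a1/r_a\le1/2$. Hence every $r_a\ge2$. It follows that $y'$ is above the roots of $P$, and therefore of $Q$, and that $\Phi_j^P(y')\le2/3$. By monotonicity and convexity,
$$\Phi_i^Q(y')=\Phi_i^P(y')+\frac{\partial_j\Phi_i^P(y')}{1+\Phi_j^P(y')}\le\Phi_i^P(y')+\tfrac12\partial_j\Phi_i^P(y')\le\Phi_i^P(y).$$

Start from $P_0$ at $y=\frac14\mathbf1$, where $\Phi_i=4\operatorname{tr}A_i\le1/2$, and apply this step to each coordinate. Then $-\frac14\mathbf1$ is above the roots of $\prod_i(1+\partial_i)P_0$. So the expected polynomial has no root $x\le1/4$. ∎

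[0026] The next proof reweights coordinates to cap leverage scores, as in Cohen et al. [CLM+]. Shift arguments for leverage scores appear in Avron et al. [AKM+]. Here shift invariance forces the reweighted coordinates to form an initial segment.

**Lemma 9.** *Let $V$ be a space of square-summable real sequences on $j\ge0$, of dimension at most $m$ and invariant under the left shift. Let $h,J$ be positive integers and $T=2N+8mh$. There is a finite set $S\subset[2N,\infty)$, consisting of one point from each of a run of consecutive intervals of length $h$, such that every $g\in V$ satisfies*
$$\sum_{j\ge T}g(j)^2\le4\Big(\varepsilon^2\sum_{j<T}g(j)^2+h\sum_{j\in S}g(j)^2+\sum_{j\ge J}g(j)^2\Big).$$

*Proof.* Assume $V\ne\{0\}$. For nondecreasing weights $\omega_j\in[\varepsilon^2,1]$, put
$$\|g\|_\omega^2=\sum_j\omega_jg(j)^2,\qquad\Gamma_\omega(j)=\sup_{0\ne g\in V}\frac{g(j)^2}{\|g\|_\omega^2}.$$
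Then $\sum_j\omega_j\Gamma_\omega(j)=\dim V\le m$. The left shift contracts $\|\cdot\|_\omega$, so $\Gamma_\omega(j)$ is nonincreasing in $j$.

Keep $\omega_j=\varepsilon^2$ for $j<2N$. For $j\ge2N$, start at $\omega_j=1$ and iterate, with $1/0=\infty$,
$$\omega_j\ \longmapsto\ \max\Big\{\varepsilon^2,\min\Big\{1,\frac1{8h\Gamma_\omega(j)}\Big\}\Big\}.$$
This map preserves the pointwise order, and its outputs are nondecreasing in $j$. The iterates therefore decrease to a nondecreasing limit $\omega$. The Gram matrices on $V$ converge by dominated convergence, so $\omega$ is a fixed point.

If $j\ge2N$ and $\omega_j<1$, then $\omega_j\Gamma_\omega(j)\ge1/(8h)$. There are at most $8mh$ such indices, so $\omega_j=1$ for $j\ge T$. Let $j_0\in[2N,T]$ be the first index with $\omega_{j_0}>\varepsilon^2$. For $j\ge j_0$ we have $\omega_j\Gamma_\omega(j)\le1/(8h)$.

In the Euclidean space $(V,\|\cdot\|_\omega)$, let $u_j$ represent $g\mapsto\sqrt{\omega_j}g(j)$. Then $\sum_ju_ju_j^T=I$ and $\|u_j\|^2=\omega_j\Gamma_\omega(j)$.

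Lay consecutive intervals of length $h$ from $j_0$ until they pass $J$. In each interval independently, choose $\sqrt h\,u_j$ with $j$ uniform. Split the sum of $u_ju_j^T$ over all other indices into finitely many deterministic rank-one terms of trace at most $1/8$. Lemma 8 gives a choice $S$ for which the bracket in the statement is at least $\|g\|_\omega^2/4$. ∎

### The converse: fast forgetting leaves a burst few dimensions

[0027] **Lemma 10.** *Consider any sampler with $m$ states. Let $T\ge N$, $\ell\le N/2$ and $r$ be positive integers, and let $1/T\le\rho\le\min\{1,E/T\}$. Among real vectors supported on $[N-\ell,N)$ there is a subspace $Z$, of codimension at most $4000\,rm/(\rho N)$, with the following property.*

*Suppose $\|c\|_2\le1$, $f(j)=\langle c,a_j\rangle$, and $g(j)=e^{-j/T}f(j)$ satisfies $\sum_{j\ge T}g(j)^2\le12T\varepsilon^2$. Then*
$$|\langle f,x\rangle|\le40T\sqrt\ell\,\max\{(\rho\ell)^r,e^{-\rho N/8}\}\,\|x\|_2\qquad(x\in Z).$$

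*Proof.* Put
$$\hat g(\zeta)=\sum_{j\ge0}g(j)\zeta^{-j},\qquad P(\zeta)=\sum_{j<T}g(j)\zeta^{-j}.$$
Let $B$ be the Blaschke product whose zeros are the eigenvalues of $e^{-1/T}F$ in the open unit disc, with multiplicity. It has degree at most $m$ and does not depend on $c$.

*Bound on an inner circle.* The rational function $\hat g$ has no poles in $|\zeta|\ge1$, and $B$ cancels its remaining poles. So $B\hat g$ is analytic on the closed disc and bounded there by $T+1$.

The function $\zeta^TB(\hat g-P)$ is also analytic there, with $H^2$ norm at most $\sqrt{12T}\,\varepsilon$. On $|\zeta|=e^{-\rho}$ this gives
$$|B(\hat g-P)|\le\frac{e^{\rho T}\sqrt{12T}\,\varepsilon}{\sqrt{1-e^{-2\rho}}}\le5T.$$
Thus $|BP|\le7T$ on that circle, while $|P|\le T$ on the unit circle.

*Heavy arcs.* Let $u(\theta)=-\log|B(e^{-\rho+i\theta})|\ge0$. By Jensen's formula its mean is at most $m\rho$.

For the strip $0<y<\rho$, the Poisson kernel of the edge $y=\rho$ is
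$$\frac1{2\rho}\cdot\frac{\sin(\pi y/\rho)}{\cosh(\pi t/\rho)+\cos(\pi y/\rho)}.$$
For $y\le\rho/2$ it is at most $\frac{\pi y}{2\rho^2}\operatorname{sech}(\pi t/\rho)$. Since $\log|P|$ is subharmonic, for $0\le y\le\rho/2$ we obtain
$$|P(e^{-y+i\theta})|\le7Te^{y\tau(\theta)},\qquad\tau(\theta):=\frac\pi{2\rho^2}\int_{\mathbb R}u(\theta-t)\operatorname{sech}(\pi t/\rho)\,dt.\tag{4}$$
The mean of $\tau$ is at most $\pi m/2$, and $\tau(\theta')\le e^{\pi|\theta-\theta'|/\rho}\tau(\theta)$.

Divide the circle into equal closed arcs of length between $\rho/2$ and $\rho$. Call an arc *heavy* if $\tau>N/4$ somewhere on it, and *light* otherwise. On a heavy arc, $\tau\ge e^{-\pi}N/4$ everywhere. The number of heavy arcs is therefore at most
$$8\pi^2e^\pi\,\frac m{\rho N}\le\frac{2000\,m}{\rho N}.$$

*The subspace.* Put $j_1=N-\ell\ge N/2$ and
$$X(\zeta)=\sum_{l<\ell}e^{(j_1+l)/T}x_{j_1+l}\,\zeta^l.$$
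Let $Z$ consist of those $x$ for which $X$ vanishes to order $r$ at the centre of each heavy arc. Each arc imposes at most $2r$ real conditions.

The coefficients of $X$ have $\ell_1$ norm at most $L:=e\sqrt\ell\,\|x\|_2$, so $|X|\le L$ on the disc. Taylor's theorem in the variable $\theta+iy$ gives
$$|X(e^{-y+i\theta})|\le L(\rho\ell)^r$$
whenever $x\in Z$, $\theta$ lies in a heavy arc and $0\le y\le\rho/2$.

*Contour shift.* We have
$$\langle f,x\rangle=\frac1{2\pi i}\oint P(\zeta)\zeta^{j_1}X(\zeta)\frac{d\zeta}\zeta.$$
Keep the contour at $y=0$ over heavy arcs, and move it to $y=\rho/2$ over light arcs. Join the pieces radially where a heavy arc meets a light one. The total length in the $(\theta,y)$ plane is at most $4\pi$.

On heavy arcs, $|P\zeta^{j_1}|\le T$. On the other pieces, (4) gives $|P\zeta^{j_1}|\le7Te^{-yN/4}$. So the integrand is at most $7TL(\rho\ell)^r$ on heavy arcs and radial pieces, and at most $7TLe^{-\rho N/8}$ on light arcs. Since $14e<40$, the result follows. ∎

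### Proof of Theorem 2

[0028] Suppose the supports of $z$ and $z'$ are admissible. Apply the recall guarantee to the midpoint of their readings, after scaling the amplitudes. This gives
$$\|(z-z')_{[0,N)}\|_2\le K\|A(z-z')\|_2+2\varepsilon\max\{\|z\|_\infty,\|z'\|_\infty\}.\tag{5}$$
Hence the columns on any admissible support in $[0,N)$ are linearly independent.

Put $h=\lceil n/k\rceil\le2n/k$. The supports $[0,k)$ and $h\mathbb Z\cap[0,N)$ show that $m\ge k$ and $m\ge N/h\ge k\nu/2$. This is the first assertion.

[0029] Now assume $G:=N/m\ge C\Lambda^4$. Put
$$T=2N+8mh\le20mn/k\le20N^2.$$
Apply Lemma 9 to the space of square-summable sequences of the form $e^{-j/T}v^TF^jb$. Choose $J$ so that $\sum_{j\ge J}e^{-2j/T}\le T\varepsilon^2$, and let $S$ be the resulting set.

For $x$ supported on $[0,N)$, define the seminorm
$$\|x\|_*=\min_{\operatorname{supp}v\subset S}\big\{\|A(x+v)\|_2+\varepsilon\|v\|_2\big\}.$$
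By duality,
$$\|x\|_*=\max\Big\{\langle c,Ax\rangle:\ \|c\|_2\le1,\ \sum_{j\in S}\langle c,a_j\rangle^2\le\varepsilon^2\Big\}.$$
By Lemma 9, every $c$ in this maximum satisfies the tail hypothesis of Lemma 10.

Let $u,u'$ be $k$-sparse vectors on $[0,N)$ with entries in $\{0,\pm1\}$. Split any $v$ on $S$ as $v'-v''$, according to the parity of the intervals of length $h$. Points in either part are more than $h$ apart, and they lie at lags at least $2N$. So $u+v'$ and $u'+v''$ have admissible supports. Since $K\ge2$, inequality (5) yields
$$\|u-u'\|_2\le K\|u-u'\|_*+2\varepsilon.\tag{6}$$

[0030] For a large absolute constant $C_1$, set
$$\rho=\frac\Lambda N\Big(32+C_1\frac mk\cdot\frac{\log K}{\log^2G}\Big),\qquad Q=\lfloor G^{1/4}\rfloor,\qquad\ell=kQ,\qquad r=\Big\lceil\frac{16\Lambda}{\log G}\Big\rceil.$$
It suffices to prove $E<\rho T$, since this implies (1). Suppose instead that $\rho T\le E$.

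Take the constant in $G\ge C\Lambda^4$ large relative to $C_1$. Then $Q\ge16$, $\ell\le N/2$ and $\rho k\le G^{-1/2}$. Thus $\rho\ell\le G^{-1/4}$, and both terms in the maximum of Lemma 10 are at most $e^{-4\Lambda}$. Also $320KT\sqrt\ell\le e^{4\Lambda}$.

Lemma 10 therefore gives a subspace $Z$ of codimension $R$ with
$$R\le\frac{C\Lambda m}{\rho N\log G},\qquad\|x\|_*\le\frac{\|x\|_2}{8K}\quad(x\in Z).\tag{7}$$

[0031] We finish with a packing argument of the kind used by Do Ba et al. [DIPW]. Greedy selection gives at least $(Q/4)^{k/2}\ge Q^{k/4}$ words in $\{1,\dots,Q\}^k$ that pairwise differ in at least $k/2$ places. Each word selects one position in each of the $k$ intervals of length $Q$ that make up $[N-\ell,N)$.

Random signs on such a support have $\mathbb E\|Au\|_2^2\le k$. Fix signs with $\|Au\|_2\le\sqrt k$. The resulting vectors satisfy $\|u\|_*\le\sqrt k$ and $\|u-u'\|_2\ge\sqrt k$. By (6),
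$$\|u-u'\|_*\ge\sqrt k/(2K).$$

Project these vectors orthogonally onto $Z^\perp$. By (7), each moves by at most $\sqrt k/(8K)$ in $\|\cdot\|_*$. The projections are thus $\sqrt k/(4K)$-separated and lie in a ball of radius $2\sqrt k$, in dimension $R$. Comparing volumes gives
$$Q^{k/4}\le(1+16K)^R.$$
Together with (7), this says
$$\rho\le C_2\,\frac\Lambda N\cdot\frac mk\cdot\frac{\log K}{\log^2G},$$
where $C_2$ does not depend on $C_1$. Taking $C_1>C_2$ gives a contradiction. ∎

### Consequences

[0032] *Proof of Corollary 3.* The upper bound follows from Theorem 1 and the shift register. For the lower bound, either $m>N/(C\Lambda^4)$, or (1) applies and gives $E\le C\Lambda^2(m/k)^2/\nu$. Combine this with $m\ge k\nu/2$. ∎

[0033] *Lower bound in Theorem 4.* There is nothing to prove if $m>n^{1-\gamma}$. Otherwise Theorem 2 applies for large $n$ and gives
$$E\le C_{K,\gamma}\Big(\frac mk\log n+\frac{(m/k)^2}{\log n}\Big).$$
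Hence $m/k\ge c_{K,\gamma}\min\{E/\log n,\sqrt{E\log n}\}$. The second term is the smaller, because $E\ge\log^3n$. ∎

[0034] *Proof of Corollary 5.* Take $k=\lceil C_3\log N\rceil$ and $n=\lfloor k/(6p)\rfloor$. Then $k\le n\le N$ and $k\nu\le12pN$. A given window of length $n$ has at least $k$ nonzeros with probability at most $(enp/k)^k\le2^{-k}$. For large $C_3$, a union bound over the most recent $CN^3$ windows gives failure probability at most $N^{-10}$. Apply Theorem 1. ∎

[0035] The square root depends on the sparsity of the expired samples. Suppose recall were required with arbitrary entries of $[-1,1]$ at all lags from $2N$ on. The proof of Theorem 2 would then work with $S=[2N,J)$ and $T=2N$, and the factor $m/(k\nu)$ would disappear from (1). Under the same hypotheses, the number of states would have to grow linearly in $E$, up to powers of $\Lambda$.

## WHAT IS CLAIMED

1. For bounded streams that are sparse in every window, with $\varepsilon\le1/4$ and $120\le K\le N^{O(1)}$, the optimal number of states is determined up to powers of $\log N$ (Corollary 3).
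2. In the range of Theorem 4 it is determined within a factor $O_{K,\gamma}(\log 2k)$, and hence within a constant for fixed $k$. No running-time bound is claimed for that theorem's decoder.
3. For independent sparse samples, Corollary 5 gives an upper bound only.

The noise in all these statements is added to the reading. Rounding errors injected at every step of the recursion are not analyzed.
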